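# Topological Normal Form at Saddle Points of Hamiltonian Systems in Convex Problems of Lagrange

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extremals of an autonomous convex problem of Lagrange satisfy a differential inclusion governed by a concave–convex Hamiltonian $H$. Rockafellar described the solutions that converge to a saddle point near which $H$ is strictly concave–convex. We describe all nearby solutions, assuming only that $H$ is finite near the saddle point and that no other solution stays near it for all time. After $H$ is modified outside a small neighborhood, the translation flow on the space of solutions is carried onto a linear saddle by a proper map with compact convex fibers. In the strictly concave–convex case this map is a homeomorphism, even if solutions branch. If solutions are determined by their initial values, the local flow in phase space is itself topologically conjugate to the linear saddle. Neither differentiability nor hyperbolicity is required.

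## 1. Introduction

Consider a proper, lower semicontinuous, convex Lagrangian $L$ on $R^n\times R^n$. Its Hamiltonian
$$H(x,p)=\sup\{p\cdot y-L(x,y)\mid y\in R^n\}$$
is concave in $x$ and convex in $p$. We study the locally absolutely continuous solutions $z=(x,p)$ of
$$(-\dot p(t),\dot x(t))\in\partial H(x(t),p(t))\quad\text{a.e.}\tag{1}$$
near a saddle point of $H$. After a translation and the addition of a constant, we may suppose that
$$(0,0)\in\partial H(0,0),\qquad H(0,0)=0 .$$
*Throughout the paper, $H$ is assumed finite on a neighborhood of the origin.*

Rockafellar (Ref. 1, Theorem 1.1) considered the sets $K_+$ and $K_-$ of initial points of solutions tending to the origin as $t\to+\infty$ and as $t\to-\infty$. When $H$ is strictly concave–convex near the origin, he proved that they meet only there and are locally graphs of homeomorphisms between $x$ and $p$. He treated discounted problems in Ref. 2. Goebel (Ref. 3) developed the duality theory of the associated infinite-horizon value functions without strictness.

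Knowledge of $K_\pm$ does not determine how the other solutions pass the saddle point. If $H$ is smooth with definite partial Hessians, the equilibrium is hyperbolic (see Ref. 4 for a recent account of this setting), and the Hartman–Grobman theorem answers the question. For asymptotically stable equilibria of uniquely integrable fields, hyperbolicity can be dropped from that theorem (Kvalheim and Sontag, Ref. 5). Saddles are different. Coleman conjectured that a flow which looks topologically like a linear saddle on an isolating block is locally equivalent to it (see Ref. 6), and Neumann disproved this (Ref. 7). Moreover, (1) need not define a flow at all.

We show that for (1) the evident necessary condition is sufficient. Call a solution *complete* if it is defined on all of $R$. Call the origin *isolated* if some neighborhood of it contains no complete solution other than $0$. A *lens* is a pair of distinct solutions on an open interval, possibly unbounded, whose difference tends to $0$ at both ends. Put
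$$U_r=\{(x,p)\mid |x|\le r,\ |p|\le r\},\qquad \Lambda_t(\xi,\eta)=(e^{-t}\xi,\ e^{t}\eta)\quad(\xi,\eta\in R^n).$$

**Theorem 1.1.** Suppose the origin is isolated, and let $r>0$ be sufficiently small. There is a finite concave–convex function $H_1$ on $R^n\times R^n$, with $H_1=H$ and $\partial H_1=\partial H$ on $U_r$, all of whose solutions extend to complete ones, and for which the following holds. Let $X$ be the space of complete solutions for $H_1$, with uniform convergence on bounded intervals. There is a continuous, proper map $\Phi=(\Phi_1,\Phi_2)$ of $X$ onto $R^n\times R^n$ such that:

(a) $\Phi(z(\cdot+s))=\Lambda_s\Phi(z)$ for all $s$, and $\Phi(z)=0$ only for $z=0$;

(b) $\Phi_2(z)=0$ iff $z(t)\to0$ as $t\to+\infty$, and $\Phi_1(z)=0$ iff $z(t)\to0$ as $t\to-\infty$;

(c) the fibers of $\Phi$ are compact and convex, and $\Phi(z)=\Phi(z')$ iff $z(t)-z'(t)\to0$ as $t\to\pm\infty$;

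(d) $\Phi$ is a homeomorphism iff $U_r$ contains no lens.

If $H$ is strictly concave–convex near the origin, then the origin is isolated and $\Phi$ is a homeomorphism.

When $\Phi$ is a homeomorphism, let $h(\zeta)$ be the value of $\Phi^{-1}(\zeta)$ at time $0$. Then $h$ is continuous, and *the solutions of (1) in $U_r$ are exactly the arcs in $U_r$ of the curves* $t\mapsto h(e^{-t}\xi,e^t\eta)$. In particular, this holds under the hypothesis of Ref. 1. Isolation cannot be dropped: it follows from (a), since $\Lambda$ has no nonzero bounded orbit.

**Theorem 1.2.** Suppose that, near the origin, two solutions of (1) which agree at one time agree at all times. (This holds, for example, if $\nabla H$ is Lipschitz.) Let $\varphi_t$ be the resulting local flow. The origin is isolated if and only if there is a homeomorphism $\Psi$ between neighborhoods of the origin, with $\Psi(0)=0$, such that
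$$\Psi(\varphi_tz)=\Lambda_t\Psi(z)$$
as long as the orbit from $z$ to $\varphi_t z$ stays in the domain of $\Psi$.

To our knowledge, both theorems are new even for strictly concave–convex $H$. The normal form also holds for discounted systems under the curvature condition of Ref. 2 (Corollary 4.1).

Three examples indicate the scope of the results. Isolation in each follows from Corollary 2.1.

(i) The function $H=x_2p_1-x_1p_2+p_1^4-x_1^4$ is not strictly concave–convex, and the linearized system has only the eigenvalues $\pm i$. Along solutions, $(d/dt)\,x\cdot p=4x_1^4+4p_1^4$, and $x_1\equiv p_1\equiv0$ forces $z\equiv0$. The origin is isolated, so the flow is locally conjugate to $\Lambda$.

(ii) For $H=|p|^{3/2}-|x|^{3/2}$ with $n=1$, solutions reach the origin in finite time and may leave it later. No conjugacy exists in phase space, but the space of solutions is a linear saddle.

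(iii) For $H=|p_1|+|p_2|-\max\{|x_1|,|x_2|\}$, solutions on $t<0$ are given by $x_2=-t$, $p_2=t$, $p_1=0$, with any $x_1$ satisfying $|\dot x_1|\le1$ and $|x_1|<|t|$. The fibers of $\Phi$ can therefore be infinite-dimensional.

The proofs borrow several ideas. The monotonicity of $(x-x')\cdot(p-p')$ along pairs of solutions comes from Ref. 8, and the device of extending $H$ from Ref. 1. Quadratic forms on differences of orbits were used in hyperbolic theory by Lewowicz (Ref. 9) and Zgliczyński (Ref. 10). Describing an orbit by entry data, exit data and transit time goes back to Shilnikov (Ref. 11). Building a conjugacy from crossing times is classical (see Ref. 5). The point here is that suitable cross-sections can be ruled by strictly monotone sets, which makes the entry and exit data into coordinates.

Sections 2 and 3 are preparatory. Theorem 1.1 is proved in Section 4, and Theorem 1.2 in Section 5.

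## 2. Monotonicity and Lyapunov Functions

Write (1) as $\dot z\in F(z)$, and denote the elements of $F(z)$ by $w=(\dot x,\dot p)$. We also use the coordinates $u=(x-p)/2$ and $v=(x+p)/2$, with
$$|z|^2=|u|^2+|v|^2,\qquad B(z,z')=v\cdot v'-u\cdot u',\qquad Q(z)=B(z,z)=x\cdot p .$$
By Ref. 12, Theorem 37.5,
$$w\in F(z)\iff L(x,\dot x)+L^*(\dot p,p)=2B(z,w).\tag{2}$$
Our normalization makes $L$ and its conjugate $L^*$ nonnegative and zero at the origin.

By Ref. 12, Corollary 37.5.2, $F$ is *maximal monotone relative to $B$*. That is,
$$B(z-z',w-w')\ge0\qquad\text{for } w\in F(z),\ w'\in F(z'),\tag{3}$$
and no larger graph has this property.

On an open set where $H$ is finite, $F$ is locally bounded, with closed graph and nonempty convex values. Hence local solutions exist there. Moreover, a sequence of solutions in a compact subset has a subsequence converging locally uniformly to a solution (Ref. 8; Ref. 13, Chapter 2).

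**Proposition 2.1.** (i) For any two solutions, $Q(z(t)-z'(t))$ is nondecreasing. If it is constant, all convex combinations of $z$ and $z'$ are solutions.

(ii) Suppose equality holds in (3) and $H$ is finite on $[x,x']\times[p,p']$. Then $H(x,\cdot)$ and $H(x',\cdot)$ are affine on $[p,p']$, while $H(\cdot,p)$ and $H(\cdot,p')$ are affine on $[x,x']$.

*Proof.* (i) The derivative is $2B(z-z',\dot z-\dot z')\ge0$. Suppose it vanishes at some time, and put $z_\lambda=(1-\lambda)z+\lambda z'$. For every $(y,b)$ in the graph of $F$, the function $\lambda\mapsto B(z_\lambda-y,\dot z_\lambda-b)$ is then affine and is nonnegative at $0$ and $1$. Maximality gives $\dot z_\lambda\in F(z_\lambda)$ for $0\le\lambda\le1$.

(ii) Adding the four subgradient inequalities in pairs gives
$$-(p-p')\cdot(\dot x-\dot x')\le H(x,p')+H(x',p)-H(x,p)-H(x',p')\le(x-x')\cdot(\dot p-\dot p').$$
Equality in (3) makes all four of them equalities, and the assertion follows. ∎

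Call an arc *harmonic* if it has the form $a\cos\omega t+b\sin\omega t$; constants are included. Call a vector *lexicographically positive* if it is nonzero and its first nonzero entry is positive.

**Proposition 2.2.** Suppose (1) has no nonzero harmonic solution. There are linear or quadratic forms $\phi_0=Q,\phi_1,\dots,\phi_m$ such that $(\nabla\phi_j(z)\cdot w)_{j=0}^m$ is lexicographically positive whenever $z\ne0$ and $w\in F(z)$.

*Proof.* Let $Z$ be the convex set of pairs $(z,w)$ with $L(x,\dot x)=L^*(\dot p,p)=0$. By (2), it contains every pair in the graph of $F$ with $B(z,w)=0$. If an arc satisfies $(z,\dot z)\in Z$, then $(x,0)$ and $(0,p)$ are solutions, again by (2). Thus $Z$ carries no nonzero harmonic arc.

We use the following procedure twice. If $C$ is a nonempty convex set and $0\notin\operatorname{ri}C$, some linear function is nonnegative and not identically zero on $C$. Intersect $C$ with its kernel and repeat. The dimension drops at each step. We end with a list of linear functions whose common zero set $C'$ in $C$ is empty or has $0\in\operatorname{ri}C'$. The list is lexicographically positive on $C\setminus C'$.

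First take for $C$ the projection of $Z$ on the $w$-space. This gives linear forms $\phi_1,\dots,\phi_k$, with $0\in\operatorname{ri}C'$. Let $Z'=\{(z,w)\in Z\mid w\in C'\}$. Some point $(z,0)$ lies in $\operatorname{ri}Z'$ (Ref. 12, Theorem 6.6), and $z=0$ because constant arcs are harmonic. Hence $Z'$ is a neighborhood of $0$ in its linear span $E$. By scaling, $E$ carries no nonzero harmonic arc.

Next take for $C$ the convex hull of the matrices $zw^T+wz^T$ with $(z,w)\in E$ and $z\neq0$. If there are none, we are finished. We claim that $0\notin C$. Otherwise, after rescaling, there are finitely many such pairs for which $S=\sum w_iz_i^T$ is skew-symmetric. The matrix $P=\sum z_iz_i^T$ is positive definite on $E_0=\operatorname{span}\{z_i\}$. Since $S$ vanishes on $E_0^\perp$, it maps into $E_0$. For every $y$ we have
$$(Py,Sy)=\sum(z_i\cdot y)(z_i,w_i)\in E,$$
so the graph of the operator $SP^{-1}$ on $E_0$ lies in $E$. This operator is similar to the skew-symmetric operator $P^{-1/2}SP^{-1/2}$. Therefore $\dot z=SP^{-1}z$ has a nonzero harmonic solution, a contradiction.

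The second procedure thus ends with $C'=\emptyset$. Any linear function of $zw^T+wz^T$ equals $\nabla\phi(z)\cdot w$ for a quadratic form $\phi$. These forms are $\phi_{k+1},\dots,\phi_m$. ∎

Along any solution, $\dot z=0$ almost everywhere on the set where $z=0$. Proposition 2.2 therefore has the following consequence.

(∗) *If $\phi_0,\dots,\phi_{j-1}$ are constant along a solution, then $\phi_j$ is nondecreasing along it. If all the $\phi_j$ are constant, the solution is zero.*

The next test is a Hamiltonian form of a criterion of Leizarowitz for inclusions with convex graphs (Ref. 14). We claim no novelty for it.

**Corollary 2.1.** The origin is isolated iff (1) has no nonzero harmonic solution. In particular, it is isolated if $H(x,0)<0<H(0,p)$ for all nonzero $x$ and $p$, and hence if $H$ is strictly concave–convex near the origin.

*Proof.* Along a harmonic solution, $Q$ is periodic and nondecreasing, hence constant. By Proposition 2.1(i), its small positive multiples are solutions. Thus isolation excludes nonzero harmonic solutions.

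Conversely, suppose there are none, and let $z$ be a complete solution in a small compact neighborhood of $0$. On a limit of translates $z(\cdot+s_i)$ with $s_i\to+\infty$, the function $\phi_0$ is constant. Repeating this operation $m$ more times and using (∗), we reach the zero solution. Hence $\liminf|z(t)|=0$ as $t\to+\infty$, and likewise as $t\to-\infty$. By (∗), the functions $\phi_0,\phi_1,\dots$ are now successively monotone and zero along $z$. So $z=0$.

The last assertion follows from the subgradient estimate $2B(z,w)\ge H(0,p)-H(x,0)$, which holds near the origin. ∎

## 3. Extension of the Hamiltonian

We consider three conditions on a multifunction $F$ with nonempty values on all of $R^{2n}$.

**(G1)** $F$ is maximal monotone relative to $B$, $0\in F(0)$, and for some $\gamma>0$,
$$|w|\le\gamma(1+|z|),\qquad B(z,w)\ge|z|^2/\gamma-\gamma\qquad\text{for all }w\in F(z).$$

**(G2)** Outside a compact set, $F$ is single-valued and locally Lipschitz.

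**(G3)** The only bounded complete solution of $\dot z\in F(z)$ is $0$.

**Proposition 3.1.** Let $H$ be finite on a neighborhood of $U_{4r}$. There is a finite concave–convex function $H_1$ on $R^n\times R^n$, with $H_1=H$ and $\partial H_1=\partial H$ on $U_r$, whose multifunction $F_1$ satisfies (G1), (G2) and
$$w\in F_1(z),\quad w'\in F_1(z'),\quad z\ne z',\quad B(z-z',w-w')=0\ \Longrightarrow\ z,z'\in U_r.\tag{4}$$
If the origin is isolated for $H$, then $F_1$ satisfies (G3).

*Proof.* Let $G(x)=\max\{|x|-r,0\}^2$. This function is convex with Lipschitz gradient. Its Hessian is positive definite for $|x|>r$ and is at least $I$ for $|x|>2r$. Choose a smooth $\chi:R^n\to[0,1]$ equal to $1$ for $|x|\le3r$ and supported in $|x|<4r$. Put
$$\kappa(x)=\chi(x)|x|^2,\qquad\psi=\chi G+1-\chi,$$
so that $\psi\geq0$ vanishes exactly on $|x|\le r$. For a large constant $N$, define
$$H_1(x,p)=\chi(x)\chi(p)H(x,p)+\psi(x)\kappa(p)-\kappa(x)\psi(p)+N[G(p)-G(x)].\tag{5}$$
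The first term is understood to be $0$ outside $U_{4r}$.

Fix $x$. For $|p|<3r$,
$$H_1(x,p)=\chi(x)H(x,p)+\psi(x)|p|^2+(N-\kappa(x))G(p)-NG(x),\tag{6}$$
which is convex in $p$ if $N>\max\kappa$. Since $H$ is Lipschitz on $U_{4r}$ and convex in $p$, the first three terms of (5) have distributional Hessian in $p$ at least $-N_0I$, with $N_0$ independent of $x$. For $N>N_0$, the function $H_1(x,\cdot)$ is therefore locally strongly convex on $|p|>2r$. So it is convex everywhere.

Suppose $H_1(x,\cdot)$ is affine on a nondegenerate segment. The segment lies in $|p|\le 2r$, and each convex term of (6) is affine on it. Hence $|x|\le r$, and the segment lies in $|p|\le r$. The same reasoning applies to $-H_1$ with $x$ and $p$ exchanged. Thus $H_1$ is concave–convex, and (4) follows from Proposition 2.1(ii).

Near $U_r$, the difference $H_1-H$ is of class $C^1$, and it vanishes with its gradient on $U_r$. Outside $U_{4r}$, the gradient of $H_1$ is locally Lipschitz, which gives (G2). The first three terms of (5) are globally Lipschitz, so $F_1(z)$ is within a bounded distance of $(2Np,2Nx)$. This gives the estimates in (G1).

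Finally, suppose the origin is isolated, and let $z$ be a bounded complete solution for $F_1$. If $Q(z(t))$ is constant, small positive multiples of $z$ solve (1), so $z=0$. In general, the limits of translates of $z$ at $\pm\infty$ have constant $Q$, and hence vanish. Then $Q(z(t))$ tends to $0$ at both ends and is itself constant. ∎

## 4. The Global Normal Form

In Propositions 4.1–4.3 and Theorem 4.1, $F$ is any multifunction satisfying (G1)–(G3), and $X$ is its space of complete solutions. Maximal monotonicity gives a closed graph and convex values, so the existence and compactness facts of Section 2 apply. So does Proposition 2.1(i). By linear growth, every solution extends to a complete one. Also, for any $a$ and $\rho$, the solutions with $|z(t)|\le\rho$ for some $|t|\le a$ form a compact subset of $X$.

**Proposition 4.1.** (i) Given $c,\tau>0$, there is a $\rho$ with the following property. If $|Q(z(t))|\le c$ on a closed interval of length at least $\tau$, then $|z(t)|\le\rho$ there.

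(ii) As $t\to+\infty$, either $z(t)\to0$ or $Q(z(t))\to+\infty$. As $t\to-\infty$, either $z(t)\to0$ or $Q(z(t))\to-\infty$.

*Proof.* We have $(d/dt)Q(z(t))\ge2|z|^2/\gamma-2\gamma$. Thus every subinterval of length $\tau$ contains a time at which $|z|^2\le\gamma(c/\tau+\gamma)$. Gronwall's inequality gives (i).

If $Q(z(t))$ is bounded on a half-line, so is $z(t)$. All limits of translates in that direction then vanish by (G3). This proves (ii). ∎

**Proposition 4.2.** Let $\alpha,\beta:R^n\to R^n$ be nonexpansive, with $|\alpha(y)|^2$ and $|\beta(y)|^2$ at most $|y|^2+c$. For every $T>0$, there is a solution on $[0,T]$ with
$$u(0)=\alpha(v(0)),\qquad v(T)=\beta(u(T)).\tag{7}$$

*Proof.* We use four standard facts about monotone operators in Hilbert space (Ref. 15, Chapter 2):

- A monotone operator $D$ is maximal if $I+D$ is onto.
- A maximal monotone operator on $R^{2n}$, applied pointwise, is maximal monotone on $L^2(0,T;R^{2n})$.
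- The sum of two maximal monotone operators is maximal if one is everywhere defined.
- A maximal monotone operator is onto if $\langle z,a\rangle/\|z\|\to\infty$ as $\|z\|\to\infty$ along its graph.

In $L^2$, let $Dz=(\dot u,-\dot v)$ on the $W^{1,2}$ functions satisfying (7). Then
$$2\langle z-z',Dz-Dz'\rangle=Q(z(0)-z'(0))-Q(z(T)-z'(T))\ge0,$$
and similarly $\langle z,Dz\rangle\ge-c$. Solving $z+Dz=f$ amounts to solving
$$u(0)=\alpha\big(e^{-T}\beta(e^{-T}u(0)+a)+b\big)$$
for constants $a,b$ determined by $f$. The right side is a contraction in $u(0)$, so $D$ is maximal monotone.

Let $A(z)=\{(-\dot u,\dot v)\mid(\dot u,\dot v)\in F(z)\}$. By (G1), $A$ induces an everywhere defined maximal monotone operator on $L^2$, and
$$\langle z,Dz+a\rangle\ge\|z\|^2/\gamma-\gamma T-c\qquad\text{for }a\in A(z).$$
Hence $0\in Dz+A(z)$ for some $z$. This is the required solution. ∎

**Theorem 4.1.** Under (G1)–(G3), there is a continuous, proper map $\Phi$ of $X$ onto $R^n\times R^n$ with properties (a) and (b) of Theorem 1.1. Its fibers are compact and convex, and the difference of two solutions in the same fiber tends to $0$ as $t\to\pm\infty$.

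*Proof.* Choose $R_0$ so that, for $|z|>R_0$, the map $F$ is single-valued and locally Lipschitz with $B(z,F(z))>0$. Fix any $c>R_0^2$. Since $|Q(z)|\le|z|^2$, the function $Q$ is strictly increasing along solutions near the levels $\pm c$.

*Step 1: the coordinates.* Let $z\in X$. If $z(t)\to0$ as $t\to-\infty$, put $t_-=-\infty$. Otherwise, Proposition 4.1(ii) gives a unique time $t_-$ with $Q(z(t_-))=-c$. Define $t_+\in(-\infty,+\infty]$ in the same way, using the level $+c$. Then $t_-<t_+$.

We have $t_-<s$ iff $Q(z(s))>-c$, and $t_->s$ iff $Q(z(s))<-c$. Hence $t_-$ depends continuously on $z$. The same holds for $t_+$. Set
$$\xi=e^{t_-}\frac{u(t_-)}{|u(t_-)|},\qquad\eta=e^{-t_+}\frac{v(t_+)}{|v(t_+)|},\tag{8}$$
with the value $0$ when the corresponding time is infinite. Then $\Psi=(\xi,\eta)$ maps $X$ continuously into
$$\Omega=\{(\xi,\eta)\mid|\xi||\eta|<1\}.$$
Replacing $z$ by $z(\cdot+s)$ lowers $t_\pm$ by $s$. Together with (G3), this shows that $\Psi$ has properties (a) and (b).

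*Step 2: properness.* If $\Psi(z)$ lies in a given compact subset of $\Omega$, then
$$t_-\le a,\qquad t_+\ge-a,\qquad t_+-t_-\ge\tau$$
for fixed $a,\tau>0$. The interval between $t_-$ and $t_+$ meets $[-a,a]$, and Proposition 4.1(i) bounds $z$ uniformly on it. These solutions therefore lie in a compact subset of $X$.

*Step 3: surjectivity.* Let $(\xi,\eta)\in\Omega$ with $\xi\ne0$ and $\eta\ne0$. Apply Proposition 4.2 with $T=-\log(|\xi||\eta|)$ and
$$\alpha(y)=\sqrt{c+|y|^2}\;\xi/|\xi|,\qquad\beta(y)=\sqrt{c+|y|^2}\;\eta/|\eta|.\tag{9}$$
The solution has $Q=-c$ at time $0$ and $Q=c$ at time $T$. Extend it to a complete solution, and translate it so that $t_-=\log|\xi|$. Its image under $\Psi$ is $(\xi,\eta)$. The range of $\Psi$ is thus dense in $\Omega$, and it is closed in $\Omega$ by properness.

*Step 4: the fibers.* Suppose $\Psi(z)=\Psi(z')$. The two solutions have the same times $t_\pm$. Put $q(t)=Q(z(t)-z'(t))$.

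If $t_-$ is finite, both solutions satisfy $u=\alpha(v)$ at $t_-$, with $\alpha$ as in (9). This map strictly decreases distances. So $q(t_-)\ge0$, with equality only if $z(t_-)=z'(t_-)$. If $t_-=-\infty$, then $q(t)\to0$ as $t\to-\infty$. Symmetrically, $q(t_+)\le0$, with the same alternatives.

Since $q$ is nondecreasing, it vanishes between $t_-$ and $t_+$, and $z=z'$ at each finite one of these times. Outside this interval both solutions lie in $\{|Q|\ge c\}$, where $F$ is locally Lipschitz, so they coincide. Thus $z-z'\to0$ at both ends, and $q\equiv0$.

By Proposition 2.1(i), every convex combination of $z$ and $z'$ is a solution. At each end it either coincides with $z$ beyond the crossing time or tends to $0$. It therefore has the same image under $\Psi$.

*Step 5: rescaling.* The map $(\xi,\eta)\mapsto(\xi,\eta)/(1-|\xi||\eta|)$ commutes with $\Lambda$. It is a homeomorphism of $\Omega$ onto $R^n\times R^n$, because $s\mapsto s/(1-s)^2$ is a homeomorphism of $[0,1)$ onto $[0,\infty)$. Its composition with $\Psi$ is $\Phi$. ∎

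**Proof of Theorem 1.1.** Apply Theorem 4.1 to the multifunction $F_1$ of Proposition 3.1, taking $c>\max_{U_r}|Q|$.

Suppose $z,z'\in X$ and $z-z'\to0$ at both ends. Then $Q(z-z')\equiv0$. By (4) and continuity, both solutions lie in $U_r$ whenever they differ. They therefore cross the levels $Q=\pm c$ at the same times and points, and $\Phi(z)=\Phi(z')$. This completes (c).

If these solutions are distinct, their restrictions to a component of $\{t\mid z(t)\ne z'(t)\}$ form a lens in $U_r$. Conversely, a lens in $U_r$ extends to two distinct elements of one fiber, by using a common continuation beyond each finite endpoint. Since a continuous proper bijection onto $R^{2n}$ is a homeomorphism, (d) follows.

Finally, along a lens $Q(z-z')\equiv0$, so equality holds in (3) almost everywhere. Proposition 2.1(ii) excludes this where $H$ is strictly concave–convex. Isolation in that case is part of Corollary 2.1. ∎

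We shall also need the position of the stable set in phase space.

**Proposition 4.3.** Under (G1)–(G3), $K_+$ is the graph $v=k(u)$ of a nonexpansive map $k:R^n\to R^n$ with $k(0)=0$. Among solutions tending to $0$ as $t\to+\infty$, the quantity $\sup_{t\ge0}|z(t)|$ tends to $0$ with $|z(0)|$.

*Proof.* Two such solutions satisfy $Q(z(0)-z'(0))\le0$ by monotonicity. So $K_+$ is the graph of a nonexpansive map on a subset of $R^n$.

Given $a\in R^n$, apply Proposition 4.2 with $\alpha\equiv a$ and $\beta\equiv0$. The solution satisfies $-|a|^2\le Q\le0$ on $[0,T]$. By Proposition 4.1, a subsequence converges as $T\to\infty$ to a solution tending to $0$ with $u(0)=a$.

If the last assertion fails, there are solutions $z_i$ tending to $0$, with $z_i(0)\to0$ and $|z_i(s_i)|\ge\varepsilon>0$ for some $s_i\ge0$. They are uniformly bounded on $[0,\infty)$ by Proposition 4.1(i). Passing to a subsequence, we may assume that $s_i\to s\le\infty$ and that $z_i(\cdot+s_i)$ converges to a nonzero bounded solution. If $s<\infty$, the limit vanishes at $-s$, and we continue it backward by $0$. In either case (G3) is contradicted. ∎

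This recovers the description of $K_+$ in Ref. 1. The stable set for $H$ is also a graph over part of the $u$-space, and near the origin it contains the graph of $k$ for $H_1$. The two therefore agree there. In the strictly concave–convex case, Proposition 2.1 gives $(x-x')\cdot(p-p')<0$ for distinct nearby points of $K_+$. By invariance of domain, the projections of $K_+$ on $x$ and on $p$ are local homeomorphisms.

**Corollary 4.1.** Let the origin be a stationary point of the discounted system
$$(-\dot p+\rho p,\ \dot x)\in\partial H(x,p).$$
Suppose $\tilde H=H+\tfrac a2|x|^2-\tfrac b2|p|^2$ is concave–convex near the origin, where $a,b>0$ and $\rho^2<4ab$. Then the system agrees near the origin with one satisfying (G1)–(G3), for which $\Phi$ is a homeomorphism.

*Proof.* The construction in Proposition 3.1 uses only local properties, so it applies to $\tilde H$. Add the linear field $(bp,\ ax+\rho p)$ to the resulting multifunction. The sum agrees with the discounted system on $U_r$ and satisfies (G1) and (G2). Moreover,
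$$2B(z-z',w-w')\ge a|x-x'|^2+\rho(x-x')\cdot(p-p')+b|p-p'|^2,$$
and the right side is positive definite. Thus two solutions with $Q(z-z')$ constant coincide. This gives (G3), as at the end of Section 3, and shows that the fibers in Theorem 4.1 are points. ∎

## 5. Systems with Unique Solutions

The modification (5) may destroy uniqueness of solutions. To prove Theorem 1.2, we therefore need cross-sections for the original system. The level sets of $Q$ will not serve, since $Q$ may vanish identically on $K_+$.

Assume that the origin is isolated, and take $r$ so small that solutions in $U_r$ are unique. By compactness of solution sets, they form a continuous local flow $\varphi_t$ in the interior of $U_r$. Let $k$ be the map of Proposition 4.3 for $H_1$, and put
$$Y=\{|u|\le R,\ |v|\le R\},\qquad K=\{(u,k(u))\mid|u|\le R\}.$$
Choose $R$ so small that $Y$, and all solutions running from $K$ to the origin, lie in the interior of $U_r$. Note that $|v|\le|u|$ on $K$.

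For $z\in Y$ with $u\ne0$, define in the coordinates $(u,v)$
$$\Gamma(z)=F(z)\cup\{-(u/|u|,\ e)\mid|e|\le1\}.$$
This multifunction is bounded and has closed graph relative to $\{u\neq0\}$.

Let $\phi_0,\dots,\phi_m$ be as in Proposition 2.2. For $z\in K\setminus\{0\}$ and $d\in\Gamma(z)$, we claim that
$$(-\phi_j(z))_j\quad\text{and}\quad(\nabla\phi_j(z)\cdot d)_j\quad\text{are lexicographically positive.}\tag{10}$$
The first statement follows by applying (∗) to the solution from $z$ to the origin. The second is already known for $d\in F(z)$. For $d=-(u/|u|,e)$, we have
$$\nabla Q(z)\cdot d=2(|u|-v\cdot e)\ge0,$$
with equality only if $d=-z/|u|$. In that case $\nabla\phi_j(z)\cdot d$ is a positive multiple of $-\phi_j(z)$ by homogeneity, and the first statement applies.

**Proposition 5.1.** There are finitely many polynomials $V_i$ vanishing at $0$ such that $W=\min_iV_i$ satisfies $W<-1$ on $K\cap\partial Y$, and
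$$\nabla V_i(z)\cdot d>0\qquad\text{whenever } z\in K,\ \ V_i(z)=W(z)=-1,\ \ d\in\Gamma(z).\tag{11}$$

*Proof.* We begin with an observation. Suppose continuous functions $g_0,\dots,g_m$ form a lexicographically positive vector at each point of a compact set. Then $\sum\lambda_ig_i>0$ there if $\lambda_m=1$ and $\lambda_{m-1},\dots,\lambda_0$ are chosen successively large enough. Indeed, by descending induction and compactness, $\sum_{i\ge j}\lambda_ig_i>0$ on the subset where $g_0=\dots=g_{j-1}=0$.

Call a finite family of polynomials vanishing at $0$ *admissible* if it satisfies (11). Its *core* is the set of points of $K$ at which all its members are at least $-1$. The empty family is admissible, with core $K$. We prove the following by induction on $j$:

*For every $\varepsilon>0$, some admissible family has $|\phi_0|,\dots,|\phi_j|\le\varepsilon$ on its core.*

Choose $\delta>0$ so that $|\phi_j|<\varepsilon/4$ for $|z|<\delta$. Apply the observation to both vectors in (10), for $z\in K$ with $|z|\ge\delta$, and divide by $\lambda_j$. This gives $V=\sum\lambda_i\phi_i$, with $\lambda_j=1$, such that
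$$V(z)<0,\qquad\nabla V(z)\cdot d>0\qquad(z\in K,\ |z|\ge\delta,\ d\in\Gamma(z)).\tag{12}$$
If $j<m$, the coefficient by which we divided can be taken arbitrarily large. We may thus assume $|\sum_{i>j}\lambda_i\phi_i|\le\varepsilon/8$ on $K$.

By induction, choose an admissible family on whose core $|\phi_i|\le\varepsilon$ for $i<j$ and $|\sum_{i<j}\lambda_i\phi_i|\le\varepsilon/8$. For $j=0$, take the empty family. Now adjoin $2V/\varepsilon$. On the new core,
$$V\ge-\varepsilon/2,\qquad|V-\phi_j|\le\varepsilon/4.$$
At points of this core with $|z|<\delta$, we have $|\phi_j|<\varepsilon/4$ and $V>-\varepsilon/2$, so the new member exceeds $-1$. At points with $|z|\ge\delta$, (12) gives (11) for the new member, and also $|\phi_j|\le3\varepsilon/4$. This completes the induction.

By (10), the $\phi_j$ have no common zero on the compact set $K\cap\partial Y$. For $j=m$ and small $\varepsilon$, the core therefore misses this set. ∎

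The set $\Sigma=\{z\in K\mid W(z)=-1\}$ is compact, lies in the interior of $Y$, and has $u\ne0$. By compactness, it has an open neighborhood $O\subset\operatorname{int}Y$ on which $u\neq0$ and
$$\nabla V_i(z)\cdot d>0\qquad\text{whenever } V_i(z)=W(z),\ d\in\Gamma(z).$$
Along a Lipschitz arc, the derivative of $W$ agrees almost everywhere with that of a minimizing $V_i$. Hence *$W$ is strictly increasing along every Lipschitz arc in $O$ whose velocity lies almost everywhere in $\Gamma$.*

**Proposition 5.2.** There is an open neighborhood $O'\subset O$ of $\Sigma$ with the following property. If $z\ne z'$ lie in $O'\cap\{W=-1\}$ and $u/|u|=u'/|u'|$, then $Q(z-z')>0$.

*Proof.* For a unit vector $\theta$, the arc $s\mapsto(s\theta,k(s\theta))$, $0<s\le R$, has velocity in $-\Gamma$ almost everywhere. Along it, $W$ is strictly decreasing near every point where $W=-1$. So there is at most one such point. Thus distinct points of $\Sigma$ have distinct directions $u/|u|$.

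If the assertion fails, there are pairs $z_i\ne z_i'$ in $\{W=-1\}$ approaching $\Sigma$, with equal directions and $|v_i-v_i'|\le|u_i-u_i'|$. Along a subsequence, both converge to the same point of $\Sigma$. The segment joining them then lies in $O$ for large $i$. Suitably oriented and parametrized, it has velocity in $\Gamma$. So $W$ cannot take the same value at its two ends, a contradiction. ∎

**Proof of Theorem 1.2.** A conjugacy implies isolation, because $\Lambda$ has no nonzero bounded orbit. For the converse, use the construction above. The compact set
$$Y_0=\{z\in\partial Y\mid W\ge-1\}\ \cup\ \{z\in Y\setminus O'\mid W=-1\}$$
is disjoint from $K$.

For $z$ near $0$, the backward orbit of $z$ cannot meet $Y_0$ before leaving $Y$. Otherwise, there would be orbit segments in $Y$ starting in $Y_0$ and ending arbitrarily near $0$. In the limit, some point of $Y_0$ would have a forward orbit that either reaches $0$ within $Y$ or stays in $Y$ forever. By Proposition 4.1(ii), that point would lie in $K$.

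Consequently, for $z$ in a small open neighborhood of $0$ on which $W>-1$, one of two things happens.

- The backward orbit stays in $\operatorname{int}Y\cap\{W>-1\}$. It then tends to $0$ by Proposition 4.1(ii), and we put $t_-(z)=-\infty$.
- The backward orbit first leaves this set at a time $t_-(z)<0$, at a point of $O'\cap\{W=-1\}$.

Since $W$ strictly increases along orbits in $O$, the function $t_-$ is continuous with values in $[-\infty,0)$.

The substitution $(x(t),p(t))\mapsto(x(-t),-p(-t))$ transforms (1) into the system for $H(x,-p)$. It exchanges $u$ and $v$ and changes the sign of $Q$. The same construction for that system gives a continuous exit time $t_+(z)\in(0,+\infty]$. Distinct exit points with the same direction $v/|v|$ satisfy $Q(z-z')<0$.

Define $\Psi=(\xi,\eta)$ by (8), on a small open neighborhood of $0$ where both constructions apply. This map is continuous, vanishes at $0$, and satisfies $\Psi(\varphi_tz)=\Lambda_t\Psi(z)$ as long as the orbit stays in that neighborhood.

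Suppose $\Psi(z)=\Psi(z')$. The function $Q(\varphi_tz-\varphi_tz')$ is nondecreasing on $(t_-,t_+)$. Its limit at $t_-$ is nonnegative, and its limit at $t_+$ is nonpositive, so it vanishes. If either time is finite, Proposition 5.2 or its counterpart for exit points shows that the two orbits meet at that time. Uniqueness then gives $z=z'$. If both times are infinite, then $z=z'=0$ by (G3).

Thus $\Psi$ is a continuous injection of an open subset of $R^{2n}$ into $R^{2n}$. By invariance of domain, it is a homeomorphism onto a neighborhood of the origin. ∎

## References

1. ROCKAFELLAR, R. T., *Saddle Points of Hamiltonian Systems in Convex Problems of Lagrange*, Journal of Optimization Theory and Applications, Vol. 12, pp. 367–390, 1973.
2. ROCKAFELLAR, R. T., *Saddle Points of Hamiltonian Systems in Convex Lagrange Problems Having a Nonzero Discount Rate*, Journal of Economic Theory, Vol. 12, pp. 71–113, 1976.
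3. GOEBEL, R., *Duality and Uniqueness of Convex Solutions to Stationary Hamilton–Jacobi Equations*, Transactions of the American Mathematical Society, Vol. 357, pp. 2187–2203, 2005.
4. YAKOVENKO, S., *Bellman Semigroups. Quarante Ans d'Après*, arXiv:2610.41436, 2026.
5. KVALHEIM, M. D., and SONTAG, E. D., *Global Linearization of Asymptotically Stable Systems without Hyperbolicity*, arXiv:2502.07708, 2025.
6. WILSON, F. W., JR., *A Reformulation of Coleman's Conjecture Concerning the Local Conjugacy of Topologically Hyperbolic Singular Points*, Lecture Notes in Mathematics, Vol. 668, Springer, Berlin, pp. 245–252, 1978.
7. NEUMANN, D. A., *Topologically Hyperbolic Equilibria in Dynamical Systems*, Journal of Differential Equations, Vol. 37, pp. 49–59, 1980.
8. ROCKAFELLAR, R. T., *Generalized Hamiltonian Equations for Convex Problems of Lagrange*, Pacific Journal of Mathematics, Vol. 33, pp. 411–427, 1970.
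9. LEWOWICZ, J., *Lyapunov Functions and Topological Stability*, Journal of Differential Equations, Vol. 38, pp. 192–209, 1980.
10. ZGLICZYŃSKI, P., *Topological Shadowing and the Grobman–Hartman Theorem*, Topological Methods in Nonlinear Analysis, Vol. 50, pp. 757–785, 2017.
11. SHILNIKOV, L. P., *On a Poincaré–Birkhoff Problem*, Mathematics of the USSR-Sbornik, Vol. 3, pp. 353–371, 1967.
12. ROCKAFELLAR, R. T., *Convex Analysis*, Princeton University Press, Princeton, New Jersey, 1970.
13. AUBIN, J. P., and CELLINA, A., *Differential Inclusions*, Springer, Berlin, 1984.
14. LEIZAROWITZ, A., *Convergence of Viable Solutions of Differential Inclusions with Convex Compact Graphs*, SIAM Journal on Control and Optimization, Vol. 23, pp. 514–522, 1985.
15. BRÉZIS, H., *Opérateurs Maximaux Monotones et Semi-Groupes de Contractions dans les Espaces de Hilbert*, North-Holland, Amsterdam, 1973.
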